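# A Short Proof of the No-Harm and Handover Guarantees for Bayesian Optimisation with Human Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimiser that consults a human expert should withstand bad advice and should eventually stop asking for it. Xu, Adachi, Jones and Osborne established both properties for their algorithm COBOL. We give a short, self-contained proof of their theorem, for the same algorithm and with the same rates. (1) Handover guarantee: the original proof uses concentration and covering arguments to show that the algorithm learns the expert's belief. We replace these arguments by one midpoint inequality for the logistic likelihood. The bound on the number of labels then holds on every run, whatever the labels are. (2) No-harm guarantee: the regret bound follows from the same Cauchy–Schwarz estimate and one supermartingale. We prove the Gaussian process confidence bound in full, and the only tail inequality we use is Ville's.

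## 1 Introduction

In collaborative Bayesian optimisation, an expert may accept or reject a proposed experiment before it is run. The algorithm COBOL of Xu et al. [1] keeps a Gaussian process model of the objective $f$ and a likelihood-based confidence set for the expert's belief $g$. It requests a label only where this set is wide. The main theorem [1, Thm. 4.1] bounds the cumulative regret (*no harm*) and the number of labels (*handover*).

Most of the proof in [1] concerns handover. It shows that, with high probability, every member of the confidence set is close to $g$, and deduces that the set is narrow. However, the query rule only compares members of the set *with each other*, and this comparison needs no statistics. If two members disagreed strongly on the labelled points, their average would have a likelihood above the maximum.

**Contributions.**

1. **Deterministic handover.** We obtain the label bound of [1] from this midpoint argument. It needs no model of the expert and has no failure probability.
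2. **A complete short proof.** Both guarantees follow from three short lemmas. We use no lemma of [1], and we also prove the two estimates that [1] imports from [2].

| Ingredient | Proof in [1] | This proof |
|---|---|---|
| Lemmas used for handover | 7 | 2 |
| Applications of Azuma–Hoeffding | 2 | 0 |
| Covering arguments | 2 | 0 |
| Union bounds over time | 2 | 0 |
| Uses that $g$ lies in the confidence set | yes | no |
| Bandit results quoted without proof | 2 | 0 |

## 2 Problem Statement

The task is to find $x^\star\in\arg\min_{x\in\mathcal X}f(x)$, where $\mathcal X\subset\mathbb R^d$ is compact and non-empty. The assumptions are those of [1].

**Assumption 2.1.** The kernels $k_f,k_g$ are symmetric, positive semidefinite, continuous, and at most $1$ on $\mathcal X\times\mathcal X$. The objective lies in the reproducing kernel Hilbert space $\mathcal H_{k_f}$, with $\|f\|_{k_f}\le B_f$.

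**Assumption 2.2.** An evaluation at $x_t$ in round $t$ returns $f(x_t)+\xi_t$. The noise $\xi_t$ is independent of everything that precedes this evaluation. For a fixed $\sigma>0$, it satisfies $\mathbb E e^{a\xi_t}\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$.

**Expert labels.** A label is $0$ (accept) or $1$ (reject). Let $\mathcal B_g=\{h\in\mathcal H_{k_g}:\|h\|_{k_g}\le B_g\}$.

**Assumption 2.3.** For some $g\in\mathcal B_g$, the label at $x$ equals $1$ with probability $1/(1+e^{-g(x)})$, given the past.

Our proof of the theorem will not use Assumption 2.3.

**Notation.** Fix a horizon $T\ge2$, a level $\delta\in(0,1)$ and a regulariser $r>0$. Let $N$ be the covering number of $\mathcal B_g$ at radius $1/T$ in the supremum norm on $\mathcal X$, and put
$$L=\log\frac{\pi^2T^2N}{6\delta},\qquad\text{so that}\qquad 1\le L\le3\log\frac{TN}{\delta}.$$
Each model is indexed by the number of data points it has received.

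## 3 Confidence Sets of the Two Surrogate Models

### 3.1 A Norm Shared by Both Models

**Definitions.** Let $k$ be either kernel, and let $Z=(z_1,\dots,z_n)\in\mathcal X^n$, with repetitions allowed. Write $h(Z)$ for the vector $(h(z_i))_{i\le n}$ and $K_n$ for the Gram matrix. The posterior variance and the maximum information gain are
$$s_n^2(x)=k(x,x)-k(Z,x)^\top(K_n+rI)^{-1}k(Z,x),\qquad \gamma_n=\max_{Z\in\mathcal X^n}\tfrac12\log\det(I+K_n/r),$$
with $s_0^2(x)=k(x,x)$ and $\gamma_0=0$. We equip $\mathcal H_k$ with the inner product
$$\langle h,h'\rangle_n=\langle h,h'\rangle_k+r^{-1}h(Z)^\top h'(Z)$$
and its norm $\|\cdot\|_n$. A superscript $f$ refers to $k_f$ and the evaluated points. A superscript $g$ refers to $k_g$ and the labelled points.

**Lemma 3.1 (Point-wise and cumulative bounds).** For any points $z_1,\dots,z_n$:

(a) $|h(x)|\le\|h\|_n\,s_n(x)$ for all $h\in\mathcal H_k$ and $x\in\mathcal X$;

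(b) $\sum_{i=1}^n s_{i-1}^2(z_i)\le2(1+r)\gamma_n$, and $\gamma_n$ is non-decreasing in $n$.

Appendix A.1 proves these standard facts. It remains to bound one norm for each model.

### 3.2 The Objective $f$: Gaussian Process

**Definitions.** After $n$ evaluations with values $y\in\mathbb R^n$, the posterior mean is $\mu_n(x)=k_f(Z,x)^\top(K_n+rI)^{-1}y$, with $\mu_0=0$. The confidence bounds are $\underline f=\mu_n-\beta_ns_n^f$ and $\bar f=\mu_n+\beta_ns_n^f$, where
$$\beta_n=B_f+\frac{\sigma}{\sqrt{\min(r,1)}}\sqrt{2\big(\gamma_n^f+1+\log(2/\delta)\big)}.\tag{1}$$

**Lemma 3.2 (Error of the posterior mean).** With probability at least $1-\delta/2$, throughout the run,
$$\|\mu_n-f\|_n^2\le B_f^2+\frac{2\sigma^2}{r}\big(\gamma_n^f+\log(2/\delta)\big)\le\beta_n^2.$$
On this event, $\underline f\le f\le\bar f$ on $\mathcal X$ in every round.

This result is known (see Section 4.2). Appendix A.2 gives a full proof.

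**Remark (Choice of $r$).** The regulariser and width in [1] are taken from [2, Thm. 2], where $r=1+2/T$. For this value, and for every $r\ge1$, formula (1) is the width of [1].

The factor $1/\sqrt{\min(r,1)}$ extends the analysis to $r<1$, where the unscaled interval can be invalid. For example, take $k_f\equiv1$, $f=0$ and noise $\pm\sigma$. After one evaluation the error is $\sigma/(1+r)$, while the unscaled half-width tends to $0$ as $r\to0$.

The indexing in [1] can also be read as placing $\gamma_{n-1}^f$ in (1). For $r\ge1$ our proof covers that reading too, because (7) below gives $\gamma_n\le\gamma_{n-1}+1$.

### 3.3 The Expert Function $g$: Likelihood Ratio Model

**Definitions.** For labels $b_1,\dots,b_j\in\{0,1\}$ at $z_1,\dots,z_j$, the log-likelihood is
$$\ell_j(h)=\sum_{i=1}^j\Big(b_ih(z_i)-\log\big(1+e^{h(z_i)}\big)\Big).$$
The confidence set with slack $\alpha\ge0$ is
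$$\mathcal C_j(\alpha)=\Big\{h\in\mathcal B_g:\ \ell_j(h)\ge\sup_{\mathcal B_g}\ell_j-\alpha\Big\}.$$
The algorithm starts from $\mathcal C_0(0)=\mathcal B_g$. If the $j$-th label arrives in round $t$, the set becomes $\mathcal C_j(\alpha)$ with
$$\alpha=\sqrt{32\,jB_g^2\log\frac{\pi^2t^2N}{6\delta}}+\frac{2t}{T}.\tag{2}$$
This is the slack of [1], with the covering radius $\epsilon=1/T$ chosen there. Let $\underline g(x)$ and $\bar g(x)$ be the infimum and supremum of $h(x)$ over the current set, and let $\kappa=2+e^{B_g}+e^{-B_g}$.

**Lemma 3.3 (Diameter of the confidence set).** For arbitrary points and labels, all $h_1,h_2\in\mathcal C_j(\alpha)$ satisfy
$$\|h_1-h_2\|_j^2\le4B_g^2+8\kappa\alpha/r.$$

This is the midpoint argument, and it is proved in Appendix A.3. The statement involves neither $g$ nor a probability.

## 4 Algorithm and Theoretical Guarantees

### 4.1 The Algorithm and the Main Theorem

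**Algorithm (COBOL [1]).** The inputs are a trust weight $\eta\ge1$, a threshold $g_{\rm thr}>0$, an initial dual variable and a step size $\zeta$. Each round $t=1,\dots,T$ uses the current models as follows.

1. Compute $x_t^u\in\arg\min_{\mathcal X}\underline f$ and $x_t^c\in\arg\min_{\mathcal X}(\underline f+\lambda_t\underline g)$. Set $\lambda_{t+1}=\max\{0,\lambda_t+\zeta\underline g(x_t^c)\}$.
2. If $\underline f(x_t^c)\le\min_{\mathcal X}\bar f$ and $s^f(x_t^u)\le\eta\,s^f(x_t^c)$, take $x_t=x_t^c$. Otherwise take $x_t=x_t^u$.
3. If the test in step 2 passed and $\bar g(x_t)-\underline g(x_t)>g_{\rm thr}$, request a label at $x_t$ and update the confidence set. A rejection ends the round.
4. Unless the round has ended, evaluate $f$ at $x_t$ and update the Gaussian process.

**Theoretical guarantee.** Let $n$ be the total number of evaluations and $m$ the total number of labels. Let $R$ be the sum of $f(x_t)-f(x^\star)$ over the evaluation rounds. In [1] these are written $|\mathcal Q_T^f|$, $Q_T^g$ and $R_{\mathcal Q_T^f}$.

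**Theorem 4.1.** Under Assumptions 2.1 and 2.2, COBOL has the following properties.

(a) *No harm.* With probability at least $1-\delta/2$,
$$R\le2(1+\eta)\,\beta_n\sqrt{2(1+r)\,n\gamma_n^f}=\mathcal O\big(\gamma_n^f\sqrt n\big).\tag{3}$$

(b) *Handover.* On every run, for every sequence of labels,
$$m\le C^2(\gamma_m^g)^2L=\mathcal O\Big((\gamma_T^g)^2\log\frac{TN}{\delta}\Big),\tag{4}$$
where $C=8(1+r)\big(B_g^2+\kappa(12B_g+4)/r\big)/g_{\rm thr}^2$.

The proof is in Appendix B. The rates in (3) and (4) are those of [1, Thm. 4.1], which asserts them jointly with probability $1-\delta$ and also requires Assumption 2.3. As there, $\mathcal O$ hides the fixed problem parameters, including $\delta$ in (3). The constants are uniform over $r\in[1,2]$, so the choice $r=1+2/T$ is covered.

### 4.2 Related Works

**Collaborative optimisation.** The algorithm, the two rates and the regret decomposition come from [1]. So does the final step of solving an inequality with $m$ on both sides. The likelihood analysis of [1] follows the approach of [3] for preference feedback. We know of no other proof of the theorem.

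**Widths of confidence sets.** The midpoint inequality is a textbook property of strongly convex functions. The closest relative of Lemma 3.3 that we know is due to Lee, Yun and Jun [4, Thm. 3.2]. They use curvature to relax a finite-dimensional likelihood-ratio set to an ellipsoid around the maximum likelihood estimate.

Counting large widths by comparing two members of a confidence set is the idea behind the eluder dimension of Russo and Van Roy [5], which Huang et al. [6] relate to information gain. Label bounds for arbitrary input sequences appear in selective sampling [7]. Our contribution is to observe that this deterministic reasoning can replace the whole statistical analysis of the expert in [1].

**Kernel confidence bounds.** Lemma 3.1(b) is the information gain estimate of Srinivas et al. [8]. Bounds like Lemma 3.2 were obtained by the method of mixtures in [9, 10, 2], and the radius stated here appears in Flynn and Reeb [11]. Our proof uses the marginal likelihood ratio, as in [11, 12, 13]. We claim no novelty for Lemmas 3.1 and 3.2.

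## 5 Discussion

**Role of the label model.** Theorem 4.1 covers experts who are inconsistent, change their minds, or answer adversarially given the past. Assumption 2.3 matters for a separate question, namely whether the confidence set describes the expert correctly.

**Smaller slack.** The square on $\gamma^g$ in (4) comes from the factor $\sqrt j$ in (2). Suppose the algorithm instead uses the constant slack $\alpha=1+\log(N/\delta)$. Then (10) below directly gives
$$m=\mathcal O\big(\gamma_T^g\,(1+\log(N/\delta))\big),$$
and (3) is unchanged.

Under Assumption 2.3, these sets contain $g$ throughout the run with probability at least $1-\delta$, by a standard argument [13, Sec. 2]. For each $h$ in a $1/T$-net of size $N$, the ratio $e^{\ell_j(h)-\ell_j(g)}$ is a non-negative martingale starting at $1$. By Ville's inequality and a union bound, all these ratios stay below $N/\delta$ with probability at least $1-\delta$. Each of the $j\le T$ summands of $\ell_j$ is $1$-Lipschitz in $h(z_i)$. Hence $\sup_{\mathcal B_g}\ell_j\le\ell_j(g)+\log(N/\delta)+1$ on that event.

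## 6 Conclusion

Both guarantees of COBOL reduce to a bound in the norm $\|\cdot\|_n$. For the objective, the bound comes from one supermartingale. For the expert, it comes from concavity alone, so handover holds however the expert behaves.

## References

[1] W. Xu, M. Adachi, C. N. Jones and M. A. Osborne. Principled Bayesian optimisation in collaboration with human experts. *NeurIPS*, 2024. arXiv:2410.10452.

[2] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017. arXiv:1704.00445.

[3] W. Xu, W. Wang, Y. Jiang, B. Svetozarevic and C. N. Jones. Principled preferential Bayesian optimization. *ICML*, 2024. arXiv:2402.05367.

[4] J. Lee, S.-Y. Yun and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*, 2024. arXiv:2407.13977.

[5] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

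[6] K. Huang, S. M. Kakade, J. D. Lee and Q. Lei. A short note on the relationship of information gain and eluder dimension. arXiv:2107.02377, 2021.

[7] N. Cesa-Bianchi, C. Gentile and F. Orabona. Robust bounds for classification via selective sampling. *ICML*, 2009.

[8] N. Srinivas, A. Krause, S. M. Kakade and M. W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58(5):3250–3265, 2012.

[9] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[10] Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

[11] H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. *AISTATS*, 2025. arXiv:2403.12732.

[12] W. Neiswanger and A. Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. *ALT*, 2021.

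[13] J. Kirschner, A. Krause, M. Meziu and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

[14] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

# Appendix

## A Proofs of the Lemmas

### A.1 Proof of Lemma 3.1

(a) For $v\in\mathbb R^n$, put $c=(K_n+rI)^{-1}v$ and $Pv=\sum_ic_ik(z_i,\cdot)$. Then $(Pv)(Z)=K_nc=v-rc$. Hence, for every $h\in\mathcal H_k$,
$$\langle h,Pv\rangle_n=h(Z)^\top c+r^{-1}h(Z)^\top(v-rc)=r^{-1}h(Z)^\top v.\tag{5}$$
Take $v=k(Z,x)$ and $u=k(x,\cdot)-Pv$. By (5) and the reproducing property,
$$\langle h,u\rangle_n=h(x)\quad\text{for all }h\in\mathcal H_k.\tag{6}$$
In particular $\|u\|_n^2=u(x)=s_n^2(x)$. Cauchy–Schwarz in (6) gives the claim.

(b) The Schur complement of $K_{i-1}+rI$ in $K_i+rI$ is $r+s_{i-1}^2(z_i)$. Therefore
$$\log\det(I+K_n/r)=\sum_{i=1}^n\log\big(1+s_{i-1}^2(z_i)/r\big).\tag{7}$$
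The terms are non-negative, so $\gamma_n$ is non-decreasing. Each $w=s_{i-1}^2(z_i)$ lies in $[0,1]$, so $\log(1+w/r)\ge w/(r+w)\ge w/(1+r)$. Summing over $i$ gives the claim. ∎

### A.2 Proof of Lemma 3.2

We use Ville's inequality [14]: a non-negative supermartingale starting at $1$ ever reaches a level $a>0$ with probability at most $1/a$.

Let $e=y-f(Z)$ be the noise vector of the first $n$ evaluations. We have $\mu_n=Py$. With $c=(K_n+rI)^{-1}y$, identity (5) gives $\langle f,\mu_n\rangle_n=f(Z)^\top y/r$ and $\|\mu_n\|_n^2=(y-rc)^\top y/r$. Expanding the square,
$$\|\mu_n-f\|_n^2=\|f\|_{k_f}^2+|e|^2/r-y^\top(K_n+rI)^{-1}y.$$

Let $p$ be the density of $\mathcal N(0,\sigma^2)$ and $q_n$ the density of $\mathcal N\big(0,\sigma^2(I+K_n/r)\big)$. Define $M_n=q_n(y)/\prod_{i\le n}p(e_i)$, with $M_0=q_0=1$. By the last display,
$$\log M_n=\frac{r}{2\sigma^2}\Big(\|\mu_n-f\|_n^2-\|f\|_{k_f}^2\Big)-\frac12\log\det(I+K_n/r).\tag{8}$$

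By the Gaussian conditioning formula, $q_n(y_1,\dots,y_n)/q_{n-1}(y_1,\dots,y_{n-1})$ is the normal density at $y_n$ with mean $\mu_{n-1}(z_n)$ and variance $\sigma^2+\sigma^2s_{n-1}^2(z_n)/r$. This is an algebraic identity, valid however the data were generated. Writing that density as a convolution with $p$ gives
$$\frac{M_n}{M_{n-1}}=\int\frac{p(e_n-a)}{p(e_n)}\,\nu(da)=\int\exp\Big(\frac{ae_n}{\sigma^2}-\frac{a^2}{2\sigma^2}\Big)\nu(da),$$
where $\nu=\mathcal N\big(\mu_{n-1}(z_n)-f(z_n),\ \sigma^2s_{n-1}^2(z_n)/r\big)$, possibly a point mass.

Both $\nu$ and the decision to evaluate are fixed before the noise is drawn. By Assumption 2.2 and Tonelli's theorem, the ratio has conditional mean at most $1$. Thus $M$, held constant in rounds without an evaluation, is a non-negative supermartingale over the rounds.

By Ville's inequality, with probability at least $1-\delta/2$ we have $\log M_n\le\log(2/\delta)$ throughout the run. Rearranging (8) gives the norm bound, which is at most $\beta_n^2$ by (1). Lemma 3.1(a) then gives $|\mu_n-f|\le\beta_ns_n^f$. ∎

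### A.3 Proof of Lemma 3.3

Since $k_g\le1$, functions in $\mathcal B_g$ take values in $[-B_g,B_g]$ on $\mathcal X$. On this interval, $\varphi(u)=\log(1+e^u)$ satisfies $\varphi''(u)=1/(2+e^u+e^{-u})\ge1/\kappa$. So $\varphi(u)-u^2/(2\kappa)$ is convex there, which gives
$$\frac{\varphi(u)+\varphi(v)}2-\varphi\Big(\frac{u+v}2\Big)\ge\frac{(u-v)^2}{8\kappa}.$$
Apply this with $u=h_1(z_i)$ and $v=h_2(z_i)$, and sum over $i$. The terms of $\ell_j$ that contain the labels are linear in $h$ and cancel. We obtain
$$\frac1{8\kappa}\sum_{i=1}^j\big(h_1(z_i)-h_2(z_i)\big)^2\le\ell_j\Big(\frac{h_1+h_2}2\Big)-\frac{\ell_j(h_1)+\ell_j(h_2)}2\le\alpha.\tag{9}$$
The last inequality holds because the midpoint lies in $\mathcal B_g$, while $\ell_j(h_1)$ and $\ell_j(h_2)$ are both at least $\sup_{\mathcal B_g}\ell_j-\alpha$. Combining (9) with $\|h_1-h_2\|_{k_g}\le2B_g$ proves the lemma. ∎

## B Proof of Theorem 4.1

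### B.1 Bounding the Cumulative Regret

Work on the event of Lemma 3.2. Consider the round $t$ of the $i$-th evaluation, so that $x_t=z_i$. Write $\beta=\beta_{i-1}$ and $s=s_{i-1}^f$. Then
$$\underline f(x_t)\le\bar f(x_t^u)\qquad\text{and}\qquad s(x_t^u)\le\eta\,s(x_t).$$
Both inequalities follow from the test in step 2 if it passed. Otherwise $x_t=x_t^u$, and they hold because $\underline f\le\bar f$ and $\eta\ge1$.

Since $\underline f(x_t^u)\le\underline f(x^\star)\le f(x^\star)$, we get
$$
\begin{aligned}
f(x_t)&\le\underline f(x_t)+2\beta s(x_t)\\
&\le\underline f(x_t^u)+2\beta s(x_t^u)+2\beta s(x_t)\\
&\le f(x^\star)+2(1+\eta)\beta s(x_t).
\end{aligned}
$$
Sum over $i$, and use $\beta_{i-1}\le\beta_n$, Cauchy–Schwarz and Lemma 3.1(b):
$$R\le2(1+\eta)\beta_n\sum_{i=1}^ns_{i-1}^f(z_i)\le2(1+\eta)\beta_n\sqrt{2(1+r)\,n\gamma_n^f}.$$

If $n=0$ or $k_f$ vanishes on $\mathcal X$, then $R=0$. Otherwise $\gamma_n^f\ge\gamma_1^f>0$, so $\beta_n=\mathcal O\big((\gamma_n^f)^{1/2}\big)$. This proves (3).

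### B.2 Bounding the Cumulative Queries to the Expert

We may assume $m\ge1$. Let $z_1,\dots,z_m$ be the labelled points. By (2), every slack used during the run is at most $A=6B_g\sqrt{mL}+2$.

When the $j$-th label is requested, step 3 guarantees functions $h_1,h_2\in\mathcal C_{j-1}(A)$ with $h_1(z_j)-h_2(z_j)>g_{\rm thr}$. Lemmas 3.1(a) and 3.3 give
$$g_{\rm thr}^2\le\big(4B_g^2+8\kappa A/r\big)\,s_{j-1}^g(z_j)^2.$$
Sum over $j$ and apply Lemma 3.1(b):
$$m\,g_{\rm thr}^2\le8(1+r)\big(B_g^2+2\kappa A/r\big)\,\gamma_m^g.\tag{10}$$

Because $mL\ge1$, we have $B_g^2+2\kappa A/r\le\big(B_g^2+\kappa(12B_g+4)/r\big)\sqrt{mL}$. Hence (10) gives $m\le C\gamma_m^g\sqrt{mL}$, that is,
$$m\le C^2(\gamma_m^g)^2L.$$
Finally, $m\le T$ implies $\gamma_m^g\le\gamma_T^g$, and $L\le3\log(TN/\delta)$. This proves (4). ∎
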